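\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
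\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title[Schr\"odinger control on hyperbolic polyhedra]{Observability and controllability for the Schr\"odinger equation on hyperbolic polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Dirichlet Schr\"odinger equation on a bounded polyhedron in the hyperbolic space $\HH^d$, $d\ge2$. The polyhedron need not be convex, and its dihedral angles are arbitrary. We prove that the equation is observable and exactly controllable in $L^2$, in every positive time, from every neighborhood of the singular set of the boundary. In particular, such a neighborhood carries a fixed proportion of the mass of every eigenfunction. The proof passes through an observability resolvent estimate. The trajectories that avoid the neighborhood are uniformly disconnected, so Cohen's fractal uncertainty principle applies to them. To avoid a logarithmic loss we must also follow waves through edges and corners of every codimension. The main new tool is an estimate on arbitrary Euclidean polyhedral cones: a wave whose momenta lie in a porous set keeps its momenta near finitely many orthogonal images of that set, up to a tail with power decay.
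\end{abstract}

\maketitle

\section{Introduction}

Let $\HH^d$, $d\ge2$, be the hyperbolic space of curvature $-1$. By a \emph{polyhedron} we mean a nonempty bounded connected open set $P\subset\HH^d$ which is the interior of a finite union of compact convex polytopes. Its \emph{singular set} $\cS$ consists of the boundary points near which $P$ does not coincide with a half-space. This is a compact set of dimension at most $d-2$, and for convex $P$ it is the $(d-2)$-skeleton. This paper is about the equation
\begin{equation}\label{eq:schr}
i\partial_tu+\Delta u=0\ \text{ in }\R\times P,\qquad u|_{\R\times\partial P}=0,\qquad u(0)=u_0\in L^2(P).
\end{equation}
It is \emph{observable} from $U\subset P$ in time $T$ if the norm of $u$ in $L^2((0,T)\times U)$ dominates that of $u_0$. It is \emph{exactly controllable} from $U$ in time $T$ if a source supported in $(0,T)\times U$ can steer any state of $L^2(P)$ to any other. The two properties are dual \cite{Li88}.

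On smooth domains, Lebeau \cite{Le92} proved observability under the geometric control condition of \cite{BLR92}, which asks that every ray meet $U$. Flat geometries allow much smaller sets. On tori every nonempty open set works \cite{Ja90,AM14}. For Euclidean polygons, Hassell--Hillairet--Marzuola \cite{HHM09} showed that eigenfunctions keep a fixed part of their mass near the vertices. Ceki\'c--Georgiev--Mukherjee \cite{CGM20} proved the same for neighborhoods of $\cS$ in convex Euclidean polyhedra, and Qu--Duan \cite{QD26} recently obtained observability from these neighborhoods in large time, for data in $H^s$ with $s>d/2$. These three works rest on the fact that the trajectories which avoid a neighborhood of $\cS$ lie in finitely many periodic tubes, where variables separate.

In negative curvature there are no such tubes, and the unobserved trajectories may form a fractal set of large entropy. Anantharaman--Rivi\`ere \cite{AR12} treated closed manifolds when that set is thin enough. Using the fractal uncertainty principle of Bourgain--Dyatlov \cite{BD18}, Dyatlov--Jin \cite{DJ18} and Jin \cite{Ji18} removed this restriction on closed hyperbolic surfaces; see \cite{DJN22} for variable curvature. In higher dimension, Cohen \cite{Co23} proved a fractal uncertainty principle for sets that are porous on lines. Kim--Miller \cite{KM25} deduced that on a closed hyperbolic manifold the support of a semiclassical measure contains the cosphere bundle of a compact totally geodesic submanifold of dimension at least two. These results apply to Coxeter polyhedra, which are finitely covered by closed manifolds and whose edges do not diffract. They do not apply to a general polyhedron.

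We show that neighborhoods of the singular set suffice for every hyperbolic polyhedron, in every dimension. From now on $U$ is the intersection of $P$ with an open neighborhood of $\cS$.

\begin{theorem}\label{thm:obs}
Let $P\subset\HH^d$, $d\ge2$, be a polyhedron and let $U$ be as above. For every $T>0$ there is $C=C(P,U,T)$ such that every solution of \eqref{eq:schr} satisfies
\begin{equation}\label{eq:obs}
\norm{u_0}^2_{L^2(P)}\le C\int_0^T\norm{u(t)}^2_{L^2(U)}\,dt .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:control}
Let $P$ and $U$ be as in Theorem~\ref{thm:obs}. For every $T>0$ and $u_0,u_1\in L^2(P)$ there is $g\in L^2((0,T)\times P)$ such that the solution of
\[
i\partial_tu+\Delta u=\one_Ug,\qquad u|_{\partial P}=0,\qquad u(0)=u_0
\]
satisfies $u(T)=u_1$.
\end{theorem}

Taking an eigenfunction as initial datum gives the hyperbolic counterpart of \cite{HHM09,CGM20}.

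\begin{corollary}\label{cor:eig}
There is $c=c(P,U)>0$ such that $\norm{u}_{L^2(U)}\ge c\norm{u}_{L^2(P)}$ for every Dirichlet eigenfunction $u$ of $P$.
\end{corollary}

As in \cite{BZ04,QD26}, observability is deduced from a resolvent estimate, here Proposition~\ref{prop:res}. In contrast with the Euclidean case, $U$ cannot be treated as a black box. Even one unstable closed geodesic can attract eigenfunctions at a logarithmic rate when the rest of the manifold cooperates \cite{CP94}. One therefore has to follow waves of frequency $\lambda$ for a time of order $\log\lambda$, during which they may meet $\cS$ an unbounded number of times. The theorems which say that diffracted waves are weaker than reflected ones \cite{MW04,MVW13} need a nonfocusing hypothesis, which we do not have. For $d\ge3$ there are also corners of higher codimension, and rays that glide along faces and edges.

Our main observation is that porosity can replace nonfocusing. Theorem~\ref{thm:cone} says that in any Euclidean polyhedral cone, a wave with a porous set of momenta behaves, up to a small tail, as if it were only reflected. It applies to $P$ because the cone over $P$ in Minkowski space has flat walls. The fractal uncertainty principle then gives decay for a propagator that is strongly damped near $\cS$. Finally, Hadamard's three circles theorem takes us from strong damping to damping of size $1/\log\lambda$. This step replaces the counting of words in \cite{An08,DJ18}, which needs a long-time Egorov theorem. The use of norms for which sharp cutoffs are bounded and hyperbolicity gives a gain is modeled on the theory of piecewise hyperbolic maps \cite{BG09}.

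Section~\ref{sec:prelim} contains the facts on billiards and porous sets that we need. Section~\ref{sec:cone} proves the estimate on cones, and Section~\ref{sec:res} the resolvent estimate. Theorems~\ref{thm:obs} and~\ref{thm:control} are proved in Sections~\ref{sec:obs} and~\ref{sec:hum}.

\section{Preliminaries}\label{sec:prelim}

We put $n=d-1$. The closed $\delta$-neighborhood of a subset $Y$ of a Euclidean space is written $Y(\delta)$. Unmarked norms are $L^2$ norms or $L^2$ operator norms. Functions on a domain are extended by zero, and operators on $L^2$ of a domain are extended by zero on the orthogonal complement.

\subsection{Billiard Dynamics in Hyperbolic Polyhedra}
The \emph{faces} of $P$ are the components of $\partial P\setminus\cS$. Gluing two copies of $\overline P\setminus\cS$ along the faces gives an incomplete hyperbolic manifold $M$ without boundary, with an isometric involution $\jmath$ that exchanges the copies. We identify $P$ with the interior of the first copy. The geodesics of $M$ correspond to the billiard trajectories that miss $\cS$.

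Suppose the injectivity radius of $M$ is at least $2r$ along a geodesic segment. A local isometry from $\HH^d$ to $M$ at the initial point then extends uniquely to the $r$-neighborhood of the corresponding segment of $\HH^d$. This is the usual \emph{unfolding}.

\begin{lemma}\label{lem:billiard}
For each compact $\mathcal K\subset M$ there is $C$ with the following property. Let $e_0,\dots,e_k$ be unit vectors at one point of $M$ whose geodesics stay in $\mathcal K$ during $[0,t]$. If $\delta\ge e^{-t}$ and $|e_l-e_{l+1}|\le\delta$ for all $l$, then $|e_0-e_k|\le C\delta$.
\end{lemma}

\begin{proof}
Let $D_P$ be the diameter of $P$ and put $t'=\log(c/\delta)\le t$, with $c=c(\mathcal K)$ small. We may assume $t'>3D_P$, since otherwise $\delta$ is bounded below. Join consecutive vectors by short arcs. By unfolding, the geodesic of every vector $e$ on the resulting path exists in $M$ up to time $t'$.

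A geodesic tangent to a face stays in that face, which it cannot do for a time longer than $D_P$. So all intersections with faces before time $t'-D_P$ are transversal. Let $t_1(e)<t_2(e)<\cdots$ be the positive intersection times and put $t_0=0$. Then $t_j\le t_{j-1}+D_P$. Wherever $t_j<t'-D_P$, the function $t_j$ is continuous and the first $j$ faces crossed are locally constant in $e$.

Take the first $j$ with $\sup_et_j(e)\ge t'-3D_P$. Then $t_j<t'-2D_P$ on the whole path, so all these geodesics cross the same first $j$ faces. The unfolded rays therefore all meet one and the same reflected copy of $\overline P$. This copy has diameter $D_P$ and lies at distance at least $t'-4D_P$ from their origin. It subtends an angle at most $Ce^{-t'}$.
\end{proof}

\subsection{Porous Sets and the Fractal Uncertainty Principle}

\begin{definition}
Let $0<\kappa\le1/3$. A set $Y\subset\R^k$ is \emph{$(\kappa,\rho)$-porous} if every path of diameter $r\ge\rho$ contains a point at distance at least $\kappa r$ from $Y$.

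A set $X$ with a symmetric function $\dd\ge0$ on $X\times X$ is \emph{$\kappa$-disconnected} if it contains no chain $x_0,\dots,x_k$, $k\ge1$, with $\dd(x_l,x_{l+1})<\kappa\,\dd(x_0,x_k)$ for all $l$. Unless stated otherwise, $\dd$ is the Euclidean distance.
\end{definition}

Both properties pass to subsets. A bi-Lipschitz map preserves the second one, with a smaller $\kappa$.

\begin{lemma}\label{lem:porous}
Let $Y,Y'$ be $(\kappa,\rho)$-porous.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $Y(\delta)$ is $(\kappa/2,\max(\rho,2\delta/\kappa))$-porous, and $Y\cup Y'$ is $(\kappa^2/2,2\rho/\kappa)$-porous.
\item Let $V$ be a line or a unit sphere, of dimension $j\ge1$. The intersection of $Y\cap V$ with a ball of radius $r$ has $j$-dimensional measure at most $C(\rho/r)^sr^j$. Here $C,s>0$ depend only on $\kappa$ and $j$, and $r\le1$ in the case of the sphere.
\item A $\kappa$-disconnected subset of $\R^k$ is $(\kappa/10,\rho)$-porous for every $\rho>0$.
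\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is clear. For the second, take a point $x$ of the path at distance at least $\kappa r$ from $Y$. Then apply the porosity of $Y'$ to a subpath of diameter at least $\kappa r/2$ in the closed ball $B(x,\kappa r/2)$.

(b) Use bi-Lipschitz coordinates on $V$ and a large integer $q=q(\kappa,j)$. When a cube of side at least $C\rho$ is cut into $q^j$ equal cubes, one of them misses $Y$. Now iterate.

(c) Suppose a path of diameter $r$ stays within $\kappa r/10$ of the set. Following it gives a chain in the set with steps at most $3\kappa r/10$ and endpoints at least $r/2$ apart.
\end{proof}

Porosity in our sense implies porosity on balls and on lines. The next statement is therefore a special case of \cite[Theorem~1.1]{Co23}.

\begin{proposition}[Cohen]\label{prop:cohen}
For each $\kappa$ there are $C,\gamma>0$, depending only on $\kappa$ and $n$, such that the following holds for $0<h<1$. If $X\subset[-1,1]^n$ is $(\kappa,h)$-porous and $Y\subset[-h^{-1},h^{-1}]^n$ is $(\kappa,1)$-porous, then $\norm{\one_Xf}\le Ch^\gamma\norm f$ whenever $\supp\hat f\subset Y$.
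\end{proposition}

We need it for a nonlinear phase. The reduction is that of \cite{BD18,KM25}, and we recall it.

\begin{lemma}\label{lem:fup}
Let $\Phi(x,y)$ be smooth and real near a point of $\R^n\times\R^n$ at which $\det\partial_x\partial_y\Phi\ne0$, and put $J_hf(y)=h^{-n/2}\int e^{i\Phi(x,y)/h}f(x)\,dx$. For each $\kappa$ there are $C,\eps_1,\gamma_1>0$ such that
\[
\norm{\one_{Y(h^{1-\eps_1})}J_h\one_{X(h^{1-\eps_1})}}\le Ch^{\gamma_1}
\]
for small $h$ and all $\kappa$-disconnected $X,Y$ with $X\times Y$ in a fixed small neighborhood of that point.
\end{lemma}

\begin{proof}
Choose $\psi$ with $\one_{Y(h^{1-\eps_1})}\le\psi\le\one_{Y(h^{1/2-\eps_1})}$ whose derivatives of order $j$ are $O(h^{-j(1/2-\eps_1)})$. Integration by parts shows that the kernel of $J_h^*\psi J_h$ is $O(h^\infty)$ for $|x-x'|\ge h^{1/2}$. By almost orthogonality it suffices to bound $\psi^{1/2}J_h$ on functions supported in the part of $X(h^{1-\eps_1})$ inside one cube of side $h^{1/2}$.

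Let $x_0$ be the center of the cube. Put $x=x_0+h^{1/2}u$ and $\xi=h^{-1/2}\partial_x\Phi(x_0,y)$. Then
\[
\Phi(x,y)/h=\Phi(x_0,y)/h+u\cdot\xi+R(u,y),
\]
with $R$ bounded in $C^\infty$. Expand $e^{iR}$, times a cutoff, in a Fourier series in $u$. We are left with the Fourier transform from $X_1(h^{1/2-\eps_1})\cap[-1,1]^n$ to $Y_1(Ch^{-\eps_1})\cap\{|\xi|\le Ch^{-1/2}\}$, where $X_1$ and $Y_1$ are $\kappa/C$-disconnected. For a small $c>0$, these two sets are covered by $O(h^{-n\eps_1})$ translates of $X_1(ch^{1/2})$ and of $Y_1(c)$. Lemma~\ref{lem:porous} and Proposition~\ref{prop:cohen} give the bound $Ch^{\gamma/2-2n\eps_1}$, with $\gamma$ independent of $\eps_1$. Take $\eps_1$ small.
\end{proof}

\subsection{Specular Operators}

The operators in the next definition should be thought of as acting in momentum space.

\begin{definition}\label{def:specular}
A bounded family of operators on $L^2(\R^k)$ is \emph{specular} if there is a finite set $G\subset O(k)$, containing the identity, with the following property. For each $\kappa$ there are $C,s>0$ such that
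\begin{equation}\label{eq:specular}
\norm{(1-\one_{(GY)(K\rho)})B\one_Y}\le CK^{-s}
\end{equation}
for all $\rho>0$, all $(\kappa,\rho)$-porous Borel sets $Y$, all $K\ge1$, and every $B$ such that $B$ or $B^*$ is in the family. We also allow operators between spaces of $\ell^2$-valued functions.

If the operators carry a parameter $\ell\ge1$, the family is \emph{almost specular} when \eqref{eq:specular} holds with $CK^{-s}+C\ell^{-1}$ on the right.
\end{definition}

Let $\cF$ be the unitary Fourier transform and write $\widehat B=\cF B\cF^{-1}$.

\begin{lemma}\label{lem:specular}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Bounded families of multiplication operators are specular. Both properties in Definition~\ref{def:specular} are preserved by finite sums and products, by conjugation with dilations or with a fixed rotation, and by $B\mapsto1\otimes B$.
\item Calder\'on--Zygmund operators on $\R$ with uniformly bounded constants form a specular family, with $G=\{1\}$.
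\item The operators $\widehat{\one_Q}$ form a specular family when $Q$ ranges over the intersections of a bounded number of half-spaces.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a product $B_2B_1$, insert between the factors the indicator of $(G_1Y)(K^{1/2}\rho)$. By Lemma~\ref{lem:porous}(a) this set is $(\kappa',CK^{1/2}\rho)$-porous, so we can take $G=G_2G_1$. For $1\otimes B$, apply \eqref{eq:specular} to each slice of $Y$. The other claims are immediate.

(b) Let $s$ be the exponent of Lemma~\ref{lem:porous}(b) for $\kappa/2$, and put $w=(\rho+\dist(\cdot,Y))^{s/2}$. Consider an interval $I$ of length $r$. If $r\le\rho$ or $\dist(I,Y)\ge r$, then $w$ varies by a bounded factor on $I$. Otherwise $w\le Cr^{s/2}$ on $I$. Also $|I\cap Y(\delta)|\le C(\delta/r)^sr$ for $\delta\ge\rho$, so the mean of $w^{-1}$ on $I$ is at most $Cr^{-s/2}$. Thus $w$ is an $A_2$ weight with a constant depending only on $\kappa$. Calder\'on--Zygmund operators are bounded on $L^2(w)$ \cite[Chapter~7]{Du01}, and this gives \eqref{eq:specular} with exponent $s/4$.

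(c) For a half-space, $\widehat{\one_Q}$ is built from modulations and the Hilbert transform in the normal direction. Apply (a) and (b).
\end{proof}

\section{Diffraction by Polyhedral Cones}\label{sec:cone}

A \emph{polyhedral cone} $\cC\subset\R^d$ is the interior of a finite union of closed convex polyhedral cones with vertex $0$. We allow $\cC=\emptyset$ and $\cC=\R^d$, and in this section also $d=1$. Let $D_\cC=(-\Delta_\cC)^{1/2}$, where $\Delta_\cC$ is the Euclidean Dirichlet Laplacian.

\begin{theorem}\label{thm:cone}
For every polyhedral cone $\cC$, the operators $\cF\phi(D_\cC)\cF^{-1}$, with $\phi$ Borel and $|\phi|\le1$, form a specular family.
\end{theorem}

We first recall separation of variables on a cone \cite{CT82}. Let $d\ge2$ and $\Sigma=\cC\cap S^{d-1}$. Put
\[
N=\Big(-\Delta_\Sigma+\tfrac{(d-2)^2}4\Big)^{1/2},\qquad A=\tfrac1{2i}(x\cdot\nabla+\nabla\cdot x),
\]
with Dirichlet conditions on $\Sigma$. On the eigenspace $N=\nu$ define
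\[
\cF^\pm_\cC f(\mu\omega)=e^{\mp\frac{i\pi}2(\nu-\frac{d-2}2)}\int_0^\infty(r\mu)^{-\frac{d-2}2}J_\nu(r\mu)f(r\omega)\,r^{d-1}dr .
\]
These operators are unitary on $L^2(\cC)$ and commute with $N$. They turn $D_\cC$ into multiplication by $|\xi|$ and $A$ into $-A$. Moreover $\cF^+_{\R^d}=\cF$, and $\cF^+_\cC=S\cF^-_\cC$ with $S=e^{-i\pi(N-(d-2)/2)}$. The Mellin transform of $J_\nu$ gives
\begin{equation}\label{eq:mellin}
\cF^+_\cC=V\,\Phi(A,N),\qquad\Phi(\sigma,\nu)=e^{-i\pi\nu/2}\,\frac{\Gamma(\frac{\nu+1+i\sigma}2)}{\Gamma(\frac{\nu+1-i\sigma}2)},
\end{equation}
where $V$ is a unitary operator in the radial variable that does not depend on $\cC$. Weber's integral gives, for $t>0$,
\begin{equation}\label{eq:weber}
e^{it\Delta_\cC}f(x)=(2it)^{-d/2}e^{i|x|^2/4t}\,\cF^+_\cC\big(e^{i|\cdot|^2/4t}f\big)(x/2t).
\end{equation}
For $d=1$ we put $\cF^+_\R=\cF$, and $\cF_\cC^+f=\one_\cC\cF(f-f(-\cdot))$ on a half-line. Then \eqref{eq:weber} still holds.

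Let $W_\cC=\cF^+_\cC\cF^{-1}$. This operator commutes with dilations, and
\begin{equation}\label{eq:W}
\widehat{\phi(D_\cC)}=W_\cC^*\,\phi(|\xi|)\,W_\cC,\qquad W_{\R\times\cC'}=1\otimes W_{\cC'} .
\end{equation}
The second identity follows from \eqref{eq:weber}. We will show that $W_\cC$ is specular.

Fix a real $\beta_0\in C_c^\infty(1/2,2)$ with $\sum_{j\in\Z}\beta_0(2^{-j}\cdot)^2=1$ on $(0,\infty)$. Put $\psi_k=\beta_0(2^{-k}\cdot)$ for $k\ge1$, and arrange that $\sum_{k\ge0}\psi_k^2=1$ with a smooth $\psi_0$. For $d\ge2$ and $\alpha=(j,k)\in\Z\times\Z_{\ge0}$ put
\[
p_\alpha=\beta_0(2^{-j}|\xi|)\,\psi_k(N),\qquad q_\alpha=\beta_0(2^{-j}|\xi|)\,\psi_k(N_0),
\]
where $N_0$ is the operator $N$ of the cone $\R^d$. We write $|\alpha|=\max(|j|,|k|)$.

\begin{lemma}\label{lem:angular}
Let $\psi\in C_c^\infty(\R)$ be even, let $\ell\ge1$, and let $Y,Z\subset S^{d-1}$, with $Y$ being $(\kappa,\rho)$-porous. On $L^2(S^{d-1})$ we have, with $s=s(\kappa,d)>0$,
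\begin{equation}\label{eq:angular}
\norm{\psi(N/\ell)\one_Y}\le C(\ell\rho)^s,\qquad\norm{\one_Z\psi(N/\ell)\one_Y}\le C(\ell\dist(Y,Z))^{-1}.
\end{equation}
Consequently, on $L^2(\R^d)$, the family $\psi(N/\ell)$ and the maps $f\mapsto(p_\alpha f)_\alpha$ and $f\mapsto(q_\alpha f)_\alpha$ are specular.
\end{lemma}

\begin{proof}
The first norm is at most $C\norm{e^{\ell^{-2}\Delta_\Sigma}\one_Y}$. The Dirichlet heat kernel is dominated by the heat kernel of the sphere. The Gaussian bound for the latter, Schur's test and Lemma~\ref{lem:porous}(b) give the first estimate. For the second, write $\psi(N/\ell)$ as a superposition of the operators $\cos tN$ and use finite speed of propagation.

If $\dist(Y,Z)\ge K\rho$, the two estimates give
\[
\sum_{k\ge0}\norm{\one_Z\psi_k(N)\one_Y}\le C\sum_k\min\big((2^k\rho)^s,(2^kK\rho)^{-1}\big)\le CK^{-s/(1+s)},
\]
and the same bound for a single $\psi(N/\ell)$. Apply this on each sphere $|\xi|=r$. After rescaling, the slice of a $(\kappa,\rho)$-porous set is $(\kappa,\rho/r)$-porous.
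\end{proof}

\begin{lemma}\label{lem:orth}
We have $\norm{p_\alpha W_\cC q_{\alpha'}}\le C2^{-|\alpha-\alpha'|/2}$.
\end{lemma}

\begin{proof}
The norm is bounded both by $\norm{\beta_0(2^{-j}D_\cC)\beta_0(2^{-j'}D_{\R^d})}$ and by $\norm{\psi_k(N)\psi_{k'}(N_0)}$. For $j\le j'$ the first quantity is $O(2^{j-j'})$, since $H^1_0(\cC)\subset H^1(\R^d)$.

Let $j>j'$ and $\delta=2^{-j}$, and suppose $\norm f\le1$ and $\norm{\nabla f}\le2^{j'+1}$. The norm of $f$ on the $\delta$-neighborhood of a hyperplane is $O(2^{(j'-j)/2})$. Up to an error of that size, $\one_\cC f$ equals $f_1=\min(1,\dist(x,\cC^c)/\delta)f$. The function $f_1$ lies in $H_0^1(\cC)$, and $2^{-j}\norm{\nabla f_1}\le C2^{(j'-j)/2}$. This proves the bound in $j-j'$. The same argument on the sphere, with great spheres in place of hyperplanes, gives the bound in $k-k'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
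By \eqref{eq:W} it suffices to prove that $W=W_\cC$ is specular. We use induction on $d$. The case $d=1$ follows from Lemma~\ref{lem:specular}(c).

Let $d\ge2$. In a conic neighborhood of any ray, $\cC$ coincides with a polyhedral cone that is invariant under translation along the ray. By compactness we can cut $\R^d$ into finitely many convex polyhedral cones $Q_i$ and find $\delta>0$ such that, within angle $2\delta$ of $Q_i$, the cone $\cC$ coincides with such a cone $\cC_i$. Let $\chi_i=\one_{Q_i}$, and let $D_i,N_i,W_i$ be the operators of $\cC_i$. By induction and \eqref{eq:W}, $W_i$ is specular. So are the families $\widehat{\phi(D_i)}$ and $\widehat{\psi(N_i/\ell)}=W_i^*\psi(N_i/\ell)W_i$.

In Steps 1--4, $\beta$ and $\psi$ denote arbitrary real functions in $C_c^\infty(0,\infty)$, extended evenly, and $\theta$ denotes a real function with $\theta'\in C_c^\infty(\R)$. Constants may depend on them, but not on $\ell\ge1$.

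The family $\widehat{\theta(A/\ell)}=\theta(-A/\ell)$ is almost specular. Indeed, on each ray, after multiplication by $r^{(d-1)/2}$, its kernel off the diagonal is $(rr')^{-1/2}\ell\,k(\ell\log(r/r'))$, where $tk(t)$ is a Schwartz function. A smooth cutoff to $|\log(r/r')|\le1$ changes the operator by $O(\ell^{-\infty})$. What remains is a Calder\'on--Zygmund operator on $\R$ with uniform constants.

\smallskip\noindent\emph{Step 1. For any fixed $C_1$, the operators $\cF e^{it\Delta_\cC}\beta(D_\cC)\psi(N/\ell)\cF^{-1}$ with $|t|\le C_1\ell$ are almost specular.}

It is enough to treat $|t|\le c'\ell$ for some $c'=c'(\beta,\psi)>0$. The general case is a product of boundedly many such operators, with cutoffs equal to $1$ on the supports of $\beta$ and $\psi$.

Let $\chi^\ell$ be the indicator of the complement of $[-c\ell,c\ell]^d$. For small $c$, the bound $|J_\nu(x)|\le(x/2)^\nu/\Gamma(\nu+1)$ gives $\beta(D_\cC)\psi(N/\ell)(1-\chi^\ell)=O(\ell^{-\infty})$. Put $\phi_t(\mu)=e^{-it\mu^2}\beta(\mu)$. If $c'$ is small, the Fourier transform of $\phi_t$ has $L^1$ norm $O(\ell^{-\infty})$ outside $[-c\delta\ell/2,c\delta\ell/2]$. Finite speed of propagation, in $\cC$ and in $\Sigma$, now gives
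\[
e^{it\Delta_\cC}\beta(D_\cC)\psi(N/\ell)=\Big(\sum_i\psi(N_i/\ell)\chi_i\Big)\Big(\sum_i\phi_t(D_i)\chi_i\Big)\chi^\ell+O(\ell^{-\infty}).
\]
After conjugation by $\cF$, every factor on the right is specular.

\smallskip\noindent\emph{Step 2. There is $\Lambda=\Lambda(\psi)$ such that $\psi(N/\ell)\cF^+_\cC\theta(A/\ell)\cF^{-1}$ is almost specular if $\supp\theta\subset[\Lambda,\infty)$.}

Write $\Phi=e^{i\Theta}$ in \eqref{eq:mellin}. Then
\[
\partial_\nu\Theta=\operatorname{Im}\frac{\Gamma'}{\Gamma}\Big(\frac{\nu+1+i\sigma}2\Big)-\frac\pi2 .
\]
For $\nu\asymp\ell$ and $\sigma\ge\Lambda\ell$, Stirling's formula gives $|\partial_\nu\Theta|\le C/\Lambda+C/\ell$ and $|\partial^j_\nu\Theta|\le C_j\ell^{1-j}$. For large $\Lambda$, the Fourier transform of $\nu\mapsto\psi(\nu/\ell)\Phi(\sigma,|\nu|)$ thus has $L^1$ norm $O(\ell^{-\infty})$ outside $[-\delta,\delta]$, uniformly in $\sigma\ge\Lambda\ell$. Diagonalize $A$ and use finite speed of propagation in $\Sigma$. This gives
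\[
\psi(N/\ell)\cF^+_\cC\theta(A/\ell)\cF^{-1}=\sum_i\psi(N_i/\ell)\,W_i\,\widehat{\theta(A/\ell)}\,\widehat{\chi_i}+O(\ell^{-\infty}),
\]
which is almost specular.

\smallskip\noindent\emph{Step 3. If $\supp\theta\subset[-2,\infty)$, the operators
\[
B^\pm_\theta=\beta(|\xi|)\,\psi(N/\ell)\,\cF^\pm_\cC\,\theta(\pm A/\ell)\,\cF^{-1}
\]
are almost specular.}

Take $\theta_1$ supported in $[\Lambda,\infty)$ and equal to $1$ on $[\Lambda+1,\infty)$. After applying $\cF_\cC^+$ and putting $y=\log|\xi|$, the operator $A$ becomes $i\partial_y$ on $L^2(dy)$, and $e^{it\Delta_\cC}\beta(D_\cC)$ becomes multiplication by $e^{-ite^{2y}}\beta(e^y)$. Let $t=C_1\ell$ with $C_1$ large. By nonstationary phase, the Fourier transform of this function has $L^1$ norm $O(\ell^{-\infty})$ on $[-(\Lambda+3)\ell,\infty)$. Hence
\[
(1-\theta_1(A/\ell))\,e^{it\Delta_\cC}\beta(D_\cC)\,\theta(A/\ell)=O(\ell^{-\infty}).
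\]
With $\tilde\psi=1$ on $\supp\psi$ we obtain
\[
B^+_\theta=e^{it|\xi|^2}\big[\psi(N/\ell)\cF^+_\cC\theta_1(A/\ell)\big]\big[e^{it\Delta_\cC}\beta(D_\cC)\tilde\psi(N/\ell)\big]\theta(A/\ell)\cF^{-1}+O(\ell^{-\infty}).
\]
Steps 1 and 2 apply to the two brackets. The operator $B_\theta^-$ is the complex conjugate of $B^+_\theta$, composed with the reflection $\xi\mapsto-\xi$.

\smallskip\noindent\emph{Step 4. The family $\beta(|\xi|)\psi(N/\ell)W$ is almost specular.}

We first show that $S\psi^2(N/\ell)$ is almost specular. In Step 3, take $\beta=1$ on $[1/e,e]$, and take $\theta$ even, supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. In polar coordinates,
\[
B^+_\theta(B^-_\theta)^*=S\psi^2(N/\ell)\otimes\beta\,\theta^2(A/\ell)\,\beta .
\]
Test the radial factor on the normalized multiple of $r^{-d/2}\one_{|\log r|\le1/\ell}$. The resulting matrix element is a positive constant independent of $\ell$. So for $Y,Z\subset S^{d-1}$,
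\[
\norm{\one_ZS\psi^2(N/\ell)\one_Y}\le C\norm{\one_{Z(2/\ell)}B^+_\theta(B^-_\theta)^*\one_{Y(2/\ell)}} .
\]
Let $Y$ be $(\kappa,\rho)$-porous and $\dist(Z,GY)\ge K\rho$, where $G$ is the finite set of the product on the right. If $\ell\rho\ge K^{-1/2}$, then $Y(2/\ell)$ is $(\kappa/2,CK^{1/2}\rho)$-porous, and the right side is at most $CK^{-s}+C\ell^{-1}$. If $\ell\rho<K^{-1/2}$, the left side is at most $CK^{-s}$ by \eqref{eq:angular}. The adjoint is treated in the same way. We pass from spheres to $\R^d$ as in Lemma~\ref{lem:angular}.

Now let $\beta$ be arbitrary again, and choose $\theta$ as in Step 3 with $\theta(\sigma)+\theta(-\sigma)=1$. Then
\[
\beta(|\xi|)\psi^3(N/\ell)W=\psi^2(N/\ell)B^+_\theta+S\psi^2(N/\ell)B^-_\theta
\]
is almost specular. Since $\psi$ can be taken equal to $1$ on the support of any given cutoff, the claim follows.

\smallskip\noindent\emph{Step 5. Summation.}

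We check \eqref{eq:specular} for $W_{\alpha\alpha'}=p_\alpha Wq_{\alpha'}$ and its adjoint, uniformly in $\alpha$ and $\alpha'$. By dilation we may assume $j=0$. We may also assume that $K$ is large and, by Lemma~\ref{lem:orth}, that $2^{|\alpha-\alpha'|}\le K^{1/10}$. There are three cases.
\begin{itemize}[nosep]
\item If $\rho>K^{-1/2}$, the left side of \eqref{eq:specular} vanishes, because $p_\alpha$ and $q_{\alpha'}$ localize to $|\xi|\le2K^{1/10}$.
\item If $\rho\le K^{-1/2}$ and $2^k\le K^{1/10}$, then \eqref{eq:angular} gives $\norm{p_\alpha\one_Y}+\norm{q_{\alpha'}\one_Y}\le C(K^{3/10-1/2})^s$.
\item If $2^k>K^{1/10}$, apply Step 4 with $\ell=2^k$, together with Lemma~\ref{lem:angular}.
\end{itemize}
Taking the geometric mean with Lemma~\ref{lem:orth} improves the bound to $CK^{-s}2^{-|\alpha-\alpha'|/4}$, with a smaller $s$. By Schur's test, the matrix $(W_{\alpha\alpha'})$ is a specular operator on $L^2(\R^d;\ell^2)$. Finally $W=\sum p_\alpha W_{\alpha\alpha'}q_{\alpha'}$ is a product of three specular operators, by Lemma~\ref{lem:angular}.
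\end{proof}

\section{An Observability Resolvent Estimate}\label{sec:res}

\begin{proposition}\label{prop:res}
Let $P$ and $U$ be as in Theorem~\ref{thm:obs}. There are $C$ and $\lambda_0$ such that for all $\lambda\ge\lambda_0$ and all $u$ in the domain of the Dirichlet Laplacian,
\begin{equation}\label{eq:res}
\norm u_{L^2(P)}\le C\norm u_{L^2(U)}+C\,\frac{\log\lambda}\lambda\,\norm{(-\Delta-\lambda^2)u}_{L^2(P)} .
\end{equation}
\end{proposition}

\subsection{The Averaged Propagator and Minkowski Space}
For $z=(z_0,z')\in\R^{1+d}$ put $[z,w]=z_0w_0-z'\cdot w'$. We use the model $\HH^d=\{x:[x,x]=1,\ x_0>0\}$, whose isometries are Lorentz transformations. They act on functions by $gf=f\circ g^{-1}$. A \emph{model} is a set $\HH^d\cap(\R\times\cC)$, where $\cC$ is a polyhedral cone. Near each point, $P$ coincides with an isometric image of a model.

Fix a ball $\BB\subset\HH^d$ containing the $1$-neighborhood of $P$. Fix a $\jmath$-invariant function $a\in C_c^\infty(M;[0,1])$ with $a=1$ on $P\setminus U$. On $P$ it agrees with a function in $C_c^\infty(\BB)$. Then fix $0<\eta\le1/20$ so small that the following hold.
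\begin{itemize}[nosep]
\item The closed $3\eta$-neighborhood $\mathcal K$ of $\supp a$ in $M$ is compact, and the injectivity radius on it is at least $20\eta$.
\item In each ball of radius $10\eta$ centered in $\overline P$, the set $P$ coincides with an isometric image of a model. This is $\HH^d$ or a half-space if the center is in $\supp a$.
\end{itemize}
Four more parameters $\kappa,\sigma,\eps,m$ will be chosen later, in this order. The last one is a large integer, and we put $L=m\eta\ge1$.

Take a real $\vartheta_0\in C_c^\infty(-1,1)$ with $\norm{\vartheta_0}=1$, independent of $m$. Take nonnegative $\vartheta_1,\vartheta_2\in C_c^\infty(\R)$, and write $I_j=\supp\vartheta_j$. We require that $I_2-I_1\subset[\eta,\eta+\eta/m]$, and that
\[
\theta(t)=\int\vartheta_1(\tau)\vartheta_2(\tau+t)e^{2\tau+t}\,d\tau
\]
have integral $1$. For an open set $\Omega\subset\HH^d$ let $D_\Omega=(-\Delta_\Omega-n^2/4)^{1/2}$, with Dirichlet conditions, and define
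\[
\Pi_\Omega=-2i\lambda\int\theta(t)\,e^{i\lambda t}\,\frac{\sin tD_\Omega}{D_\Omega}\,dt .
\]
We write $\Pi=\Pi_P$ and $\Pi_0=\Pi_{\HH^d}$. These operators move supports by at most $2\eta$, and only see the domain within that distance. Put $\Theta(\mu)=\int\theta(t)e^{it\mu}dt$. Then $\Pi$ is the function
\[
\frac\lambda\mu\big(\Theta(\lambda-\mu)-\Theta(\lambda+\mu)\big)=\Theta(\lambda-\mu)+O(\lambda^{-1})
\]
of $\mu=(-\Delta_P-n^2/4)^{1/2}$. Hence
\begin{equation}\label{eq:Pi}
\norm\Pi\le1+C\lambda^{-1},\qquad\norm{u-\Pi u}\le C\lambda^{-1}\big(\norm{(-\Delta-\lambda^2)u}+\norm u\big).
\end{equation}

We use the classical correspondence between waves on $\HH^d$ and waves inside the forward light cone; see for instance \cite{Ta01}. Write the points of the cone as $z=e^\tau x$ with $x\in\HH^d$. For $j=0,1,2$ put
\begin{gather*}
\mathcal L_jf(e^\tau x)=\vartheta_j(\tau)\,e^{(i\lambda-\frac{d+1}2)\tau}f(x),\\
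\cT_jf(\zeta)=\Big(\frac\lambda{2\pi}\Big)^{\frac{d+1}2}\int e^{-i\lambda[z,\zeta]}\mathcal L_jf(z)\,dz .
\end{gather*}
These maps commute with isometries, and $\cT=\cT_0$ is an isometry from $L^2(\HH^d)$ into $L^2(\R^{1+d})$.

Let $\cN_\infty=\{[\zeta,\zeta]=0\}$ and $\cN=\cN_\infty\cap\{R^{-1}\le\zeta_0\le R\}$, where $R$ is fixed in the next lemma. Put $\rho_\lambda=\lambda^{-1+\eps/2}$. An error is \emph{negligible} if its norm is $O(\lambda^{-\infty})$ times that of the input, uniformly in the sets involved. A function \emph{lives on} a set if it is negligible outside that set.

\begin{lemma}\label{lem:mink}
Let $\chi,\chi'\in C_c^\infty(\HH^d)$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If $v$ is supported in $\Xi$, then $\cT_j\chi\cT_k^*v$ lives on $(e^{I_k-I_j}\Xi)(\rho_\lambda)$.
\item There are $R$ and $\rho_0\in(0,1)$, depending only on $\BB$, such that for $f$ supported in $\BB$ the function $\cT f$ is negligible on $\big(e^{[-1,1]}(\cN_\infty\setminus\cN)\big)(\rho_0)$.
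\item For a model $\Omega=\HH^d\cap(\R\times\cC)$ we have $\chi'\Pi_\Omega\chi=\chi'\cT_1^*E\,\cT_2\chi$. Here $E$ acts on each slice $\zeta_0=\mathrm{const}$, in the variable $\xi=-\lambda\zeta'$, as $\cF\phi_{\zeta_0}(D_\cC)\cF^{-1}$, with $|\phi_{\zeta_0}|\le C\min(\lambda,|\zeta_0|^{-1})$. For $\cC=\R^d$ it is a multiplication operator.
\item If $\chi\in C_c^\infty(\BB)$, then $\cT\chi\Pi_0f$ and $\cT\chi\Pi_0^*f$ live on $\cN(2\rho_\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\mathcal L_j\chi\mathcal L_k^*V(z)=\int_{I_k-I_j}e^{-i\lambda t}c_t(z)V(e^tz)\,dt$, with $c_t$ bounded in $C_c^\infty$ and independent of $\lambda$.

(b) The kernel of $\cT$ is an integral over $|\tau|\le1$ with phase $\lambda(\tau-e^\tau[x,\zeta])$. For $x\in\BB$ and $\zeta\in\cN_\infty$, the number $[x,\zeta]$ has the sign of $\zeta_0$ and is comparable to it. If $R$ is large and $\rho_0$ is small, we get $|1-e^\tau[x,\zeta]|\ge c(1+|\zeta|)$ on the set in question. Now integrate by parts.

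(c) Let $F=\mathcal L_2\chi f$. The advanced Dirichlet solution of $\Box V=F$ in $\R\times\cC$ is
\[
V(z_0)=\int_0^\infty\frac{\sin tD_\cC}{D_\cC}F(z_0+t)\,dt .
\]
It has finite energy, and its support meets each region $\{\tau\ge\tau_0\}$ in a compact set. Write $V(e^\tau x)=e^{-n\tau/2}v(\tau,x)$. Then $v$ is a finite energy Dirichlet solution of
\[
(\partial_\tau^2+D_\Omega^2)v=\vartheta_2(\tau)e^{(1+i\lambda)\tau}\chi f
\]
that vanishes for large $\tau$, so it is given by Duhamel's formula. Since $\mathcal L_1^*V=\int\vartheta_1(\tau)e^{(1-i\lambda)\tau}v(\tau)\,d\tau$, we find $-2i\lambda\mathcal L_1^*V=\Pi_\Omega\chi f$.

The function $\chi'\mathcal L_1^*V$ only depends on $V$ in a compact set disjoint from $\supp F$. By finite speed of propagation we may insert a fixed cutoff $\omega\in C_c^\infty(0,\infty)$ in the integral defining $V$. This gives the formula, with
\[
\phi_{\zeta_0}(\mu)=-2i\lambda\int\omega(t)\,e^{i\lambda\zeta_0t}\,\frac{\sin t\mu}\mu\,dt .
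\]
The bound $C\lambda$ is trivial, and one integration by parts gives $C/|\zeta_0|$.

(d) For $\cC=\R^d$ the multiplier $\phi_{\zeta_0}(\lambda|\zeta'|)$ is negligible outside $\cN_\infty(\lambda^{-1+\eps/4})$. Now use (a), (b) and (c).
\end{proof}

\subsection{Norms Adapted to Disconnected Sets}
A forward null vector can be written $\zeta=\zeta_0(1,b)$, and we call $b\in S^n$ its \emph{direction}. For two such vectors put
\[
\dd(\zeta,\tilde\zeta)=(2[\zeta,\tilde\zeta])^{1/2}=(\zeta_0\tilde\zeta_0)^{1/2}|b-\tilde b| .
\]
For sets of null vectors, disconnectedness always refers to $\dd$. Isometries and dilations preserve it \emph{with the same $\kappa$}, which is what allows us to iterate. On a fixed truncation of the cone, $\dd$ is comparable to the distance between directions.

For a $\kappa$-disconnected set $Z\subset\cN$, let $\langle Z\rangle_\rho=(e^{[-1,1]}Z)(\rho)$ if $\rho<1$, and $\langle Z\rangle_\rho=\R^{1+d}$ if $\rho\ge1$. An \emph{atom of width $\rho$} is an $L^2$ function supported in such a set. For $\lambda^{-1+\eps}\le r\le1$ define
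\[
\norm v_r=\inf\Big\{\sum_i(\rho_i/r)^\sigma\norm{v_i}\ :\ v=\sum_iv_i,\ \ v_i\text{ an atom of width }\rho_i\ge r\Big\},
\]
where the sums are finite. For $f\in L^2(\HH^d)$ put $\norm f_r=\norm{\cT f}_r$. Clearly
\begin{equation}\label{eq:norms}
\norm v\le\norm v_r\le r^{-\sigma}\norm v,\qquad\norm v_{r'}\le(r/r')^\sigma\norm v_r\quad\text{for }r'\le r .
\end{equation}
In particular negligible errors are harmless. To bound an operator $B$ in these norms, it is enough to bound $\cT B\cT^*$ on atoms. We will use the following consequence of Lemma~\ref{lem:mink}(b).

\begin{remark}\label{rem:cover}
Let $Z$ be any $\kappa$-disconnected set of forward null vectors, and let $\rho\le\rho_0$. Apart from a set on which $\cT f$ is negligible for all $f$ supported in $\BB$, the set $(e^{[-C,C]}Z)(\rho)$ is covered by the sets $\langle e^jZ\cap\cN\rangle_\rho$, with $j\in\Z$ and $|j|\le C$.
\end{remark}

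The first of our three lemmas says that a passage through the singular set costs only a constant.

\begin{lemma}\label{lem:singular}
There is $s>0$, depending on $\kappa$ but not on $\eps$ or $m$, such that the following holds for $0<\sigma<s$. Let $B$ be $\Pi$, or $\one_P$, or multiplication by a function in $C_c^\infty(\BB)$. Then $\norm{Bf}_r\le C\norm f_r$, uniformly in $\lambda$ and $r$. In the last two cases $C$ does not depend on $m$.
\end{lemma}

\begin{proof}
Let $v$ be supported in $\langle Z\rangle_\rho$, with $\norm v=1$ and $\rho\ge r$. We must show that $\norm{\cT B\cT^*v}_r\le C(\rho/r)^\sigma$. By \eqref{eq:norms} we may assume that $\rho$ is small. We claim that for a fixed finite set $G$ of isometries,
\begin{equation}\label{eq:tail}
\cT B\cT^*v\ \text{ has norm at most }CK^{-s}\text{ outside }(e^{[-C,C]}GZ)(K\rho),\qquad1\le K\le\rho_0/\rho .
\end{equation}
Granting this, cut $\cT B\cT^*v$ along these sets for dyadic $K$. By Remark~\ref{rem:cover} each piece is a sum of boundedly many atoms of width $K\rho$, up to a negligible error. The last piece has norm $O(\rho^s)$ and is an atom of width $1$. The total cost is at most $C\sum_K(K\rho/r)^\sigma K^{-s}\le C(\rho/r)^\sigma$.

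For a smooth function, \eqref{eq:tail} follows from Lemma~\ref{lem:mink}(a). By a partition of unity and finite speed of propagation, $\Pi$ is a finite sum of isometric images of operators $\chi'\Pi_\Omega\chi$, with $\Omega$ a model. The models and the isometries do not depend on $m$. After the change of frame, the directions of $Z$ form a $\kappa/C$-disconnected set $X\subset S^n$, with $C$ independent of $m$. By Lemma~\ref{lem:mink}(c),
\[
\cT\chi'\Pi_\Omega\chi\cT^*=(\cT\chi'\cT_1^*)\,E\,(\cT_2\chi\cT^*).
\]
The function $\cT_2\chi\cT^*v$ lives on $\Xi=(e^{[-C,C]}Z)(C\rho)$. On $\Xi$ we have $\zeta_0\ge c$, so $\phi_{\zeta_0}$ is bounded. Each slice of $\Xi$ lies in $(\zeta_0X)(C\rho)$. By Lemma~\ref{lem:porous} it is $(\kappa',C\rho)$-porous, with $\kappa'$ independent of $m$. Theorem~\ref{thm:cone}, applied slice by slice, shows that after $E$ the function has norm at most $CK^{-s}$ outside $(G\Xi)(K\rho)$, where $G\subset O(d)$. Another application of Lemma~\ref{lem:mink}(a) gives \eqref{eq:tail}.

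For $\one_P$ the proof is the same, with $\cT$ in place of $\cT_1,\cT_2$ and with $\phi_{\zeta_0}=1$.
\end{proof}

The second lemma says that propagation away from the singular set makes atoms thinner. It fixes $\kappa$.

\begin{lemma}\label{lem:regular}
Let $\kappa$ be small enough, depending only on $P,a,\eta,\BB$, and let $0<\sigma<s$. There is $C_0\ge1$, independent of $m$, such that
\[
\norm{(a\Pi)^maf}_{e^{-L}r}\le C_0\norm f_r,\qquad f\in L^2(P),
\]
provided that $e^{-L}r\ge\lambda^{-1+\eps}$ and $\lambda$ is large in terms of $m$ and $\eps$.
\end{lemma}

\begin{proof}
In this proof $C$ and $c$ are independent of $m$, while $C_m$ and the negligible errors may depend on it.

\smallskip\noindent\emph{Step 1. Unfolding.} Cover $\overline P\cap\supp a$ by finitely many balls $B_i=B(x_i,\eta)\subset\HH^d$ centered in that set. Take real $\chi_i\in C_c^\infty(B_i)$ with $|\chi_i|\le1$ and $\sum\chi_i^2=1$ on that set. Let $\iota_i:B(x_i,10\eta)\to M$ be the isometric embedding that is the identity on $P$. The kernel of $\Pi_0$ defines an operator $\Pi_M$ on functions supported in $\supp a\subset M$. By the method of images, on $L^2(P)$,
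\[
(a\Pi)^ma=\sum_{i,k}\one_P\chi_k\,\mathcal U_{ki}\,\chi_i,\qquad\mathcal U_{ki}=\chi_k\,\iota_k^*\,(a\Pi_M)^ma\,(1-\jmath)\,\iota_{i*}\,\chi_i .
\]
On odd functions $\Pi_M$ is given by $\Pi$, so $\norm{\mathcal U_{ki}}\le4$ for large $\lambda$, by \eqref{eq:Pi}. Fix $i$ and $k$. By Lemma~\ref{lem:singular} it suffices to prove the following.
\begin{quote}
If $v$ is an atom of width $\rho\ge r$, then $\cT\mathcal U_{ki}\cT^*v$ lives on a union of at most $C$ sets $\langle Z'\rangle_{C\rho e^{-L}}$.
\end{quote}

Split each factor $a$ into pieces whose supports have diameter at most $\eta$. Starting from $\iota_k$, unfold along each chain of pieces. This writes $\mathcal U_{ki}$ as a sum of $C_m$ operators
\[
\mathcal V=\pm\,c_0\Pi_0c_1\Pi_0\cdots\Pi_0c_m\,g .
\]
Here $g$ is an isometry, $c_l\in C_c^\infty(\HH^d)$, $\supp c_0\subset B_k$ and $\supp c_m\subset gB_i$. The last chart of the chain is $\iota_ig^{-1}$ or $\jmath\iota_ig^{-1}$. Since we only have to locate supports, we can treat these two cases separately. We consider the first; the second is identical.

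\smallskip\noindent\emph{Step 2. The isometries that contribute.} Up to a negligible error, $\Pi_0$ is an average of half-wave propagators at frequency $\lambda$ over times in $[\eta,\eta+\eta/m]$. By Egorov's theorem for bounded times \cite[Chapter~11]{Zw12}, $\mathcal V$ is negligible unless some geodesic passes through $\supp c_m,\dots,\supp c_0$ at intervals in that range.

Let $\mathcal G$ be the set of isometries $g$ from the remaining terms. For $g\in\mathcal G$, the segment from $x_k$ to $gx_i$ is within $\eta$ of such a geodesic. So it unfolds a geodesic of $M$ that stays in $\mathcal K$, and its length $t_g$ lies in $[L-2\eta,L+3\eta]$. The continuation of $\iota_k$ along it ends with $\iota_ig^{-1}$. In particular the matrix $e^{-L}g$ has norm at most $C$.

Let $e_g$ be the initial unit vector of this segment. We claim that
\begin{equation}\label{eq:sep}
|e_g-e_{g'}|\ge ce^{-L}\quad\text{for }g\ne g'.
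\end{equation}
Otherwise the two endpoints are within $6\eta$ of each other, and one unfolding serves for both segments. It is injective on $B(gx_i,10\eta)$ and sends both endpoints to $\iota_i(x_i)$. So the endpoints agree, $\iota_ig^{-1}=\iota_ig'^{-1}$ near them, and $g=g'$.

\smallskip\noindent\emph{Step 3. Where the output lives.} By Lemma~\ref{lem:mink}(d), both the input and the output of $\cT\mathcal V\cT^*$ may be restricted to $\cN(2\rho_\lambda)$. Let $\rho_1$ be a small constant independent of $m$. The set $\cN(2\rho_\lambda)$ is covered by $C$ sets $\langle\{\zeta\}\rangle_{\rho_1}$. So we may assume that $v$ is supported in $\langle Z\rangle_\rho\cap\cN(2\rho_\lambda)$, with $\rho\le\rho_1$ and $C_m\rho_\lambda\le\rho e^{-L}$.

Insert Lemma~\ref{lem:mink}(c) for each $\Pi_0$ and apply Lemma~\ref{lem:mink}(a) repeatedly. The output lives on the set of points of $\cN(2\rho_\lambda)$ that are within $C_m\rho_\lambda$ of some $e^{-t}g\zeta$. Here $|t-L|\le3$, and $\zeta\in\cN$ is within $2\rho$ of $e^{[-1,1]}\zeta^*$ for some $\zeta^*\in Z$.

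Let $\cN'$ be defined like $\cN$, with $e^6R$ in place of $R$. Since $e^{-L}g$ is bounded and $\rho_1$ is small, $e^{-L}g\zeta$ and $e^{-L}g\zeta^*$ both lie in $\cN'$. Moreover
\[
\dd(e^{-L}g\zeta,e^{-L}g\zeta^*)=e^{-L}\dd(\zeta,\zeta^*)\le C\rho e^{-L}.
\]
Hence the output lives on
\begin{equation}\label{eq:output}
\Big(e^{[-C,C]}\bigcup_{g\in\mathcal G}Z_g\Big)(C\rho e^{-L}),\qquad Z_g=(e^{-L}gZ)\cap\cN' .
\end{equation}

\smallskip\noindent\emph{Step 4. Disconnectedness.} Each $Z_g$ is $\kappa$-disconnected. The vector $\xi_g=x_k+e_g$ is null, with zeroth component comparable to $1$. We have
\[
\dd(\xi_g,\xi_{g'})=|e_g-e_{g'}|,\qquad gx_i=e^{-t_g}x_k+(\sinh t_g)\,\xi_g .
\]
For $\zeta\in Z_g$, Lorentz invariance gives $[gx_i,\zeta]\le Ce^{-L}$. It follows that $[\xi_g,\zeta]\le Ce^{-2L}$, that is,
\begin{equation}\label{eq:cluster}
\dd(\xi_g,\zeta)\le Ce^{-L}\quad\text{for }\zeta\in Z_g .
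\end{equation}
By \eqref{eq:sep} and \eqref{eq:cluster} we can split $\mathcal G$ into $C$ classes so that, within a class, distinct sets $Z_g$ are at $\dd$-distance at least $e^{-L}$.

We claim that the union of the $Z_g$ over one class is $\kappa$-disconnected. Suppose it contains a chain whose endpoints are at distance $\delta$ and whose steps are smaller than $\kappa\delta$. If $\kappa\delta\le e^{-L}$, the chain stays in a single $Z_g$, which is impossible. If $\kappa\delta>e^{-L}$, then by \eqref{eq:cluster} the corresponding vectors $e_g$ form a chain with steps at most $C\kappa\delta$. Lemma~\ref{lem:billiard}, with $t=L-2\eta$, shows that its endpoints are within $C\kappa\delta$. Using \eqref{eq:cluster} again we get $\delta\le C\kappa\delta$. The constants in this step do not depend on $\kappa,\sigma,\eps$, so this is a contradiction when $\kappa$ is small.

The statement in Step 1 now follows from \eqref{eq:output} and Remark~\ref{rem:cover}.
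\end{proof}

We now fix $\kappa$ as in Lemma~\ref{lem:regular} and put $\sigma=s/2$. The third lemma is the uncertainty principle, and it fixes $\eps$. The passage to an oscillatory integral on $S^n$ goes back to Dyatlov--Zahl \cite{DZ16}. There is no complex conjugate in the pairing.

\begin{lemma}\label{lem:pairing}
There are $\eps,\gamma,C>0$, independent of $m$, such that for $r=\lambda^{-1+\eps}$ and $f,\tilde f\in L^2(P)$,
\[
\Big|\int_Pf\tilde f\,dx\Big|\le C\lambda^{-\gamma}\norm f_r\norm{\tilde f}_r .
\]
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(\BB;[0,1])$ equal to $1$ on $P$. It suffices to bound $I=\int\chi\,\cT^*v\,\cT^*\tilde v\,dx$ for two atoms of norm $1$ and widths $\rho,\tilde\rho\ge r$. Let $\rho_*=\lambda^{-1+2\eps}$. If one of the widths exceeds $\rho_*$, then $|I|\le1\le\lambda^{-\eps\sigma}(\rho\tilde\rho/r^2)^\sigma$. So we may assume that both are at most $\rho_*$, and we must gain a power of $\lambda$.

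Translating the variable $\tau$ by $\log[x,\zeta]$ gives, on $\BB$,
\[
\cT^*v(x)=\lambda^{d/2}\int[x,\zeta]^{i\lambda}\,\alpha_\lambda([x,\zeta])\,v(\zeta)\,d\zeta,
\]
where
\[
\alpha_\lambda(y)=c_d\lambda^{1/2}\int\vartheta_0(\tau-\log y)\,e^{\frac{d+1}2(\tau-\log y)}\,e^{i\lambda(e^\tau-\tau)}\,d\tau .
\]
By stationary phase, $\alpha_\lambda$ is bounded in $C^\infty(0,\infty)$.

Write $\zeta=\zeta_0(1,(1+u)b)$ with $b\in S^n$, and put $[x,b]=[x,(1,b)]$. On $\supp v$ we have $\zeta_0\asymp1$, $|u|\le C\rho_*$ and $b\in X(C\rho_*)$, where $X\subset S^n$ is $\kappa/C$-disconnected. The quotient $[x,\zeta]^{i\lambda}/(\zeta_0[x,b])^{i\lambda}$ has derivatives of order $j$ in $(x,b)$ of size $O(\lambda^{2\eps j})$. Do the same for $\tilde v$, and apply the Cauchy--Schwarz inequality in $\zeta_0,u,\tilde\zeta_0,\tilde u$. Since $\lambda^d\rho_*=\lambda^{n+2\eps}$, we get $|I|\le C\lambda^{2\eps}\sup|I'|$, where
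\[
I'=\lambda^n\iiint\big([x,b][x,\tilde b]\big)^{i\lambda}\,p(x,b,\tilde b)\,w(b)\,\tilde w(\tilde b)\,dx\,db\,d\tilde b .
\]
Here $w,\tilde w$ are unit vectors in $L^2(S^n)$ supported in $X(C\rho_*)$ and $\tilde X(C\rho_*)$. The amplitude $p$ is supported over $\supp\chi$ and satisfies $\norm p_{C^j}\le C_j\lambda^{2\eps j}$.

The phase is stationary in $x$ exactly on the geodesic joining $b$ to $\tilde b$. This geodesic misses $\overline\BB$ if $|b-\tilde b|$ is small. For $b\ne\tilde b$ we have
\[
[x,b][x,\tilde b]=\tfrac14|b-\tilde b|^2\cosh^2\varrho,
\]
where $\varrho$ is the distance from $x$ to the geodesic. Stationary phase in the $n$ normal variables gives
\[
I'=\lambda^{n/2}\iint|b-\tilde b|^{2i\lambda}p_1(b,\tilde b)\,w(b)\,\tilde w(\tilde b)\,db\,d\tilde b+O(\lambda^{-1}\norm p_{C^{j_0}}).
\]
Here $p_1$ vanishes near the diagonal and $\norm{p_1}_{C^{2n+1}}\le C\norm p_{C^{j_0}}$, with $j_0=j_0(d)$.

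The mixed Hessian of $\log|b-\tilde b|$ is nondegenerate, as one sees in stereographic coordinates. Localize to small coordinate patches and expand $p_1$ in a Fourier series. If $3\eps\le\eps_1$, Lemma~\ref{lem:fup} with $h=1/\lambda$ gives
\[
|I|\le C\lambda^{(2+2j_0)\eps}(\lambda^{-\gamma_1}+\lambda^{-1}).
\]
The numbers $\eps_1$ and $\gamma_1$ do not depend on $\eps$, so a small $\eps$ gives the result.
\end{proof}

\subsection{From Strong Damping to Weak Damping}

\begin{proof}[Proof of Proposition~\ref{prop:res}]
For a complex number $w$ with $|w|\le1$, define on $L^2(P)$
\[
a_w=a+w(1-a),\qquad\mathcal M_w=(a_w\Pi)^ma_w .
\]
Note that $|a_w|\le1$. Fix $m$ so large that $\log(2C_0)\le\gamma L/8$.

The difference $\mathcal M_w-\mathcal M_0$ is a polynomial in $w$ without constant term. Its coefficients are sums of products of the operators in Lemma~\ref{lem:singular}. Combining that lemma with \eqref{eq:norms} and Lemma~\ref{lem:regular}, we find $w_0\in(0,1)$, independent of $\lambda$, such that
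\[
\norm{\mathcal M_wf}_{e^{-L}r}\le(C_0+C_m|w|)\norm f_r\le2C_0\norm f_r\qquad\text{for }|w|\le w_0 .
\]
Let $k=\lfloor(1-\eps)L^{-1}\log\lambda\rfloor$. Starting from $\norm f_1=\norm f$, we obtain
\[
\norm{\mathcal M_w^kf}_{\lambda^{-1+\eps}}\le e^{\sigma L}(2C_0)^k\norm f\le C\lambda^{\gamma/8}\norm f .
\]
Since $\Pi$ is a function of a real self-adjoint operator, $\mathcal M_w$ is symmetric for the bilinear pairing $\int f\tilde f$. Therefore $\int(\mathcal M_w^{2k}f)\tilde f=\int(\mathcal M_w^kf)(\mathcal M_w^k\tilde f)$, and Lemma~\ref{lem:pairing} gives, for large $\lambda$,
\begin{equation}\label{eq:gap}
\norm{\mathcal M_w^{2k}}\le\lambda^{-\gamma/2}\qquad\text{for }|w|\le w_0 .
\end{equation}

By \eqref{eq:Pi} we also have $\norm{\mathcal M_w^{2k}}\le2$ for $|w|=1$. The matrix elements of $\mathcal M_w^{2k}$ are polynomials in $w$. The three circles theorem gives
\[
\norm{\mathcal M_{w}^{2k}}\le2\lambda^{-\gamma\delta/(2|\log w_0|)}\qquad\text{for }w=e^{-\delta}\in[w_0,1].
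\]
Take $\delta=C_1/\log\lambda$, with $C_1$ so large that the right side is at most $1/2$.

The operator $\mathcal M_w^{2k}$ is a product of $O(\log\lambda)$ factors $a_w$ and $\Pi$, and all partial products have norm at most $2$. A telescoping sum gives
\[
\tfrac12\norm u\le\norm{u-\mathcal M_w^{2k}u}\le C\log\lambda\,\big(\norm{u-a_wu}+\norm{u-\Pi u}\big).
\]
Here $\norm{u-a_wu}=(1-w)\norm{(1-a)u}\le\delta\norm u_{L^2(U)}$, and $\delta\log\lambda=C_1$. Insert \eqref{eq:Pi} and absorb the term $C\lambda^{-1}\log\lambda\,\norm u$. This proves \eqref{eq:res}.
\end{proof}

\section{Proof of Theorem~\ref{thm:obs}}\label{sec:obs}

We use the Fourier transform in time as in \cite{BZ04}, and then the compactness--uniqueness argument of \cite{BLR92}. Every $T>0$ is allowed because the factor $\lambda^{-1}\log\lambda$ in \eqref{eq:res} tends to zero.

\begin{proof}[Proof of Theorem~\ref{thm:obs}]
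Let $u(t)=e^{it\Delta}u_0$. Fix $\psi\in C_c^\infty(0,T)$ with $\norm\psi=1$, and put $\Psi(\tau)=\int e^{it\tau}\psi(t)\,dt$. Then
\[
v(\tau)=\int e^{it\tau}\psi(t)u(t)\,dt=\Psi(\tau+\Delta)u_0 .
\]
Given $\delta>0$, Proposition~\ref{prop:res} provides $\tau_0$ such that
\[
\norm{v(\tau)}^2\le C\norm{v(\tau)}^2_{L^2(U)}+\delta\norm{(\tau+\Delta)v(\tau)}^2\qquad\text{for }\tau\ge\tau_0 .
\]
Integrate in $\tau$ and use Plancherel's theorem:
\[
\norm{u_0}^2\le C\int_0^T\norm{u(t)}^2_{L^2(U)}dt+\delta\norm{\psi'}^2\norm{u_0}^2+\langle Ku_0,u_0\rangle,
\]
where $K=\frac1{2\pi}\int_{-\infty}^{\tau_0}|\Psi(\tau+\Delta)|^2\,d\tau$. This is a bounded function of $-\Delta$ that tends to zero at infinity, so it is compact. For small $\delta$ we get
\begin{equation}\label{eq:weakobs}
\norm{u_0}^2\le C\int_0^T\norm{u(t)}^2_{L^2(U)}dt+2\langle Ku_0,u_0\rangle .
\end{equation}

Let $\mathcal I_t$ be the space of data whose solutions vanish on $(0,t)\times U$. Since \eqref{eq:weakobs} holds for every positive time, each $\mathcal I_t$ has finite dimension. These spaces decrease with $t$, so they are constant on some interval $[t_1,t_2]\subset(0,T)$ with $t_1<t_2$. For $0\le t\le t_2-t_1$ we have $e^{it\Delta}\mathcal I_{t_2}\subset\mathcal I_{t_1}=\mathcal I_{t_2}$. Thus $\mathcal I_{t_2}$ is invariant under the group, and is spanned by eigenfunctions that vanish on $U$. Eigenfunctions are analytic in the connected set $P$. Hence $\mathcal I_T\subset\mathcal I_{t_2}=\{0\}$.

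If \eqref{eq:obs} failed, there would be data of norm $1$ whose observations tend to zero. Every weak limit of these data lies in $\mathcal I_T$, so they tend weakly to zero. Both terms on the right of \eqref{eq:weakobs} would then tend to zero, which is a contradiction.
\end{proof}

\section{From Observability to Controllability: HUM}\label{sec:hum}

It remains to apply the Hilbert Uniqueness Method of Lions \cite{Li88}.

\begin{proof}[Proof of Theorem~\ref{thm:control}]
The operator $Q=\int_0^Te^{-it\Delta}\one_Ue^{it\Delta}\,dt$ is bounded and self-adjoint on $L^2(P)$. Theorem~\ref{thm:obs} says that $Q\ge1/C$, so $Q$ is invertible. For $g(t)=e^{it\Delta}\varphi$, Duhamel's formula gives
\[
u(T)=e^{iT\Delta}(u_0-iQ\varphi).
\]
The choice $\varphi=-iQ^{-1}(u_0-e^{-iT\Delta}u_1)$ yields $u(T)=u_1$.
\end{proof}

\begin{remark}
Theorems~\ref{thm:obs} and~\ref{thm:control} and Corollary~\ref{cor:eig} also hold with $\Delta-V$ in place of $\Delta$, for any real $V\in L^\infty(P)$, with constants depending on $V$. The term $Vu$ is absorbed in \eqref{eq:res} for large $\lambda$. In Section~\ref{sec:obs}, analyticity is replaced by unique continuation for elliptic operators with bounded potentials. Nothing else changes.
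\end{remark}

\end{document}
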